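# The Best Meta Flow for Frozen Lake: Optimal Personalization Overhead of Generative Flow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A personalized meta GFlowNet shares one flow among all tasks and charges each task for departing from it. We ask which shared flow is best. On a down-and-right Frozen Lake with independent holes and a Kullback–Leibler charge, every meta policy pays an explicit baseline per step, plus an overhead. Let $\sigma$ measure task heterogeneity. The uniform policy is known to have overhead of order $\sigma^4$. We prove that the least overhead attainable by a flow is $\exp(-\sigma^{-2/3+o(1)})$. For impassable holes of density $p$, this is $\exp(-p^{-1/3+o(1)})$. The flow that attains it repeatedly squeezes its trajectories through bottlenecks of every size. The exponent comes from a theorem on inhomogeneous nearest-neighbor Markov chains: two independent copies can be made to collide only $O(\log^3 n)$ times in expectation over $n$ steps, from every starting state, and the power $3$ cannot be lowered. It follows that some meta policies with memory beat every flow.

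## 1 Introduction

A Generative Flow Network (GFlowNet) [2] represents a policy by a flow on a directed acyclic graph. Actions are chosen in proportion to their flow, so the policy depends on the current state alone.

Ji et al. [1] introduced pGFlowMeta to share such a policy among tasks with different transitions. Each task minimizes its own loss plus $\lambda$ times its distance from a meta flow, and the meta flow minimizes the average of these minima. One of their environments is a Frozen Lake in which the agent moves down or right and tasks differ in where the holes lie. Their analysis bounds the time needed to reach an approximately stationary point. It does not address what the objective can achieve:

> *Which meta flow is best for a random lake, and how much personalization remains unavoidable?*

We study this question with unrestricted flows and a long horizon, and we change the model of [1] in three ways. Holes are independent with density $p$. Flows are exactly balanced, so the task loss is a penalty for entering holes. Distance is measured by the Kullback–Leibler (KL) divergence between trajectory laws, which does not depend on a parametrization.

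Since the holes are spread homogeneously, one might expect the uniform policy to be close to optimal. It is not. Two of its trajectories that meet separate only diffusively, so they tend to be blocked by the same holes. A policy with memory can separate them by giving each its own direction. A flow cannot, because trajectories at the same state have the same law from then on. We show that bottlenecks are a partial substitute for memory, and we determine how good a substitute they can be.

### 1.1 Main Contributions

First, we construct a flow from recursively nested funnels. Two of its trajectories, started at any common state, collide $O(\log^3 n)$ times in expectation over $n$ steps. We prove that every flow has a state from which this number is $\Omega(\log^3 n/(\log\log n)^2)$ (Theorem 1).

Second, we show that the optimal overhead per step lies between
$$\exp\big(-C\sigma^{-2/3}\log(1/\sigma)\big)\quad\text{and}\quad\exp\big(-c\,\sigma^{-2/3}\big)$$
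(Theorem 2). The lower bound holds for all flows, with no regularity assumption. The factor $\log(1/\sigma)$ between the two exponents remains open.

Finally, we show that a meta policy with memory attains overhead at most $\exp(-c/\sigma)$ (Proposition 1). Representing the meta policy by a flow therefore has a cost that no training algorithm can remove.

### 1.2 Related Works

**Personalization and shared policies.** The proximal objective of [1] has the form used in pFedMe [3]. A KL penalty toward a learned shared policy appears in Distral [4], and its inner problem is solved by exponential reweighting, as in [5]. Bilaï Biloa and Pierre-Louis [6] measure by a KL divergence how random traps change optimal gridworld policies. These works do not determine the best shared policy for a random lake.

**Directed polymers.** For a fixed meta policy, our overhead is the gap between the annealed and quenched free energies of a directed polymer. For simple random walk, Comets and Vargas [7] proved that the gap is positive. Its order $\sigma^4$ was established in [8, 9], and its constant by Nakashima [10]. Other reference walks and graphs are studied in [11, 12]. To our knowledge, the gap has not been minimized over Markov reference walks on the planar lattice. We use the fractional moment argument of [7], and the combination of second moments with percolation from [8].

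**Unpredictable paths.** Benjamini, Pemantle and Peres [13] constructed nearest-neighbor processes that are less predictable than simple random walk. Häggström and Mossel [14] improved the construction, and Arias-Castro et al. [15] used it for path detection. It gives $O(\log^2 n)$ collisions after any history, but it uses memory. Theorem 1 shows that this is impossible for a Markov chain, and that a polylogarithmic bound is nevertheless attainable.

## 2 Preliminaries

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Frozen Lake

A state is a pair $z=(t,x)$ of integers with $t\ge0$, and $t$ is its *layer*. The action *down* leads to $(t+1,x)$ and the action *right* leads to $(t+1,x+1)$. A *policy* is a law on trajectories $(X_t)$ with $X_0=0$. A *task* is a configuration $\omega=(\omega_z)$, where $\omega_z=1$ at holes and $\omega_z=0$ elsewhere. We write $\mathbb P,\mathbb E$ for probability and expectation over tasks.

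### 2.2 Flow policies

A *flow policy* is a policy under which $(t,X_t)$ is Markov. These are exactly the policies induced by balanced flows, since the edge probabilities of a Markov law form such a flow. Reweighting a flow policy by a product of state weights gives another flow policy.

For a flow policy $\mu$ on layers $0,\dots,L-1$, let $\mu(z)$ be the probability of visiting $z$. Define
$$\mathcal E(\mu)=\sum_z\mu(z)^2,\qquad \chi_\mu(s,t)=\sum_{x,y}\mu(X_s=x)\,\mu(X_t=y\mid X_s=x)^2 .$$
Thus $\chi_\mu(s,t)$ is the probability that two independent continuations from a typical state of layer $s$ collide in layer $t$. For independent copies $X,X'$ of a flow policy $Q$, put
$$\operatorname{coll}_n(Q)=\max_{(s,x)}\ \sum_{s\le t<n}Q^{\otimes2}(X_t=X'_t\mid X_s=X'_s=x),$$
where the maximum is over states that $Q$ visits with positive probability.

## 3 Meta Flows for Random Lakes

### 3.1 The personalization overhead

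Fix a penalty $b\in(0,\infty]$ per hole and a weight $\lambda>0$. The personalized objective of task $\omega$ under the meta policy $Q$ is
$$\mathcal L_{\omega,n}(Q)=\min_\pi\Big\{b\,E_\pi\sum_{t<n}\omega_{(t,X_t)}+\lambda\,\mathrm{KL}(\pi\,\|\,Q)\Big\},\tag{1}$$
where $\pi$ ranges over laws on the first $n$ layers. When $b=\infty$, the personalized policy must avoid every hole. Put
$$a=1-e^{-b/\lambda},\qquad \xi_z=\frac{1-a\omega_z}{1-ap},\qquad W_n=E_Q\prod_{t<n}\xi_{(t,X_t)} .$$
The Gibbs variational formula gives
$$\mathcal L_{\omega,n}(Q)=\lambda\Big(n\log\frac1{1-ap}+\Gamma_n(Q)\Big),\qquad \Gamma_n(Q):=-\log W_n .\tag{2}$$
When $W_n>0$, the minimizer is $Q$ reweighted by $\prod_t\xi_{(t,X_t)}$. It is a flow policy whenever $Q$ is one.

The first term in (2) does not depend on $Q$. Since $\mathbb EW_n=1$, Jensen's inequality gives $\mathbb E\Gamma_n\ge0$. We call $\Gamma_n$ the *overhead*. Task heterogeneity is measured by
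$$\sigma^2=\operatorname{Var}\xi_z=\frac{a^2p(1-p)}{(1-ap)^2}.$$
For $b=\infty$ we have $\sigma^2=p/(1-p)$. For fixed $p$ and finite $b$, we have $\sigma\sim b\sqrt{p(1-p)}/\lambda$ as $\lambda\to\infty$.

### 3.2 The funnel policy

A *window* of width $w$ is a set of $w$ consecutive states in one layer, indexed by $i=0,\dots,w-1$. We use the two directions of Pólya's urn.

- **Widen** moves right with probability $(i+1)/(w+1)$, and down otherwise.
- **Narrow** moves right with probability $(w-1-i)/(w-1)$, and down otherwise.

They carry the uniform law on a window of width $w$ to the uniform law on a window of width $w+1$ or $w-1$, respectively.

Fix $K\ge1$ and $L=2^K$. Let $B$ be the least power of two with $B\ge8(K+1)$, and let $2^{v(w)}$ be the largest power of two dividing $w$. For $1\le w\le L$, set
$$d(w)=\begin{cases}w/B,& w\in\{1,2,4,\dots\},\\ 2^{v(w)}/B^2,&\text{otherwise},\end{cases}\qquad g(w)=\max\{1,d(w)\}.$$
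Then $g(w)$ is a power of two dividing $w$.

**Algorithm 1: the funnel policy $Q_K$.**

*Procedure* $\mathrm{Stage}(w)$. Split the current window, of width $w$, into windows of width $g(w)$. Run $\mathrm{Mix}(g(w))$ on all of them in parallel.

*Procedure* $\mathrm{Mix}(k)$, for $k\le L$ a power of two. If $k=1$, make no move. Otherwise run
$$\mathrm{Stage}(k),\ \mathrm{Stage}(k-1),\dots,\ \mathrm{Stage}(1),\ \mathrm{Stage}(2),\dots,\ \mathrm{Stage}(k),$$
with one Narrow or Widen move between consecutive stages.

*Main loop.* The first *hubs* are the states $(0,x)$ with $x\in L\mathbb Z$. Repeat the following *period*.

1. From each hub, run $\mathrm{Stage}(1),\dots,\mathrm{Stage}(L)$ with Widen moves in between. The resulting windows tile their layer.
2. Move down, and shift the boundaries of the tiling by $L/2$.
3. On each new window, run $\mathrm{Stage}(L),\dots,\mathrm{Stage}(1)$ with Narrow moves in between.
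4. Move down. The states reached are the next hubs.

The recursion terminates because $g(w)<k$ whenever $w\le k$ and $k\ge2$. By induction, $\mathrm{Mix}(k)$ stays within $k$ consecutive states of each layer and ends on a window of width $k$. Parallel copies are translates by multiples of $k$, so they never share a state. Hence $Q_K$ is a flow policy.

Each period has the same number $D\ge2L$ of layers. Each hub leads to two hubs of the next period, with probability $1/2$ each. These *links* form an oriented square lattice.

## 4 Theoretical analysis

This section states the results, and the Appendix proves them.

**Assumption 1.** The variables $\omega_z$ are independent Bernoulli$(p)$ with $0<p\le1/2$.

In particular $0\le\xi_z\le2$. The first two lemmas concern flows alone.

**Lemma 1.** *From any state visited by $Q_K$, the expected number of collisions of two independent continuations up to the end of the current period, counting the starting state, is at most $28(K+1)B^2=O(K^3)$.*

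**Lemma 2.** *Let $K$ be sufficiently large and $L=2^K$. Every flow policy $\mu$ on $L$ layers with $\mathcal E(\mu)\le K^6$ satisfies*
$$\sum_{0<t-s<\sqrt L}\chi_\mu(s,t)\ \ge\ \frac{c\,L\,K^3}{\log^2K}.$$

**Theorem 1.** *For all sufficiently large $n$,*
$$\frac{c\log^3n}{(\log\log n)^2}\ \le\ \inf_{Q\text{ a flow policy}}\operatorname{coll}_n(Q)\ \le\ C\log^3n .$$

**Remark 1.** The following heuristic, which the proofs do not rely on, explains the cube. A funnel of width $2^j$ costs about $j$ collisions. If each of $K$ scales is funneled for a fraction $\eta$ of the time, the collision rate is inflated by about $1+\eta K^2$. One can therefore afford $\eta\approx K^{-2}$. Two trajectories then collide about $1/\eta$ times before leaving each scale, for a total of $K^3$.

We can now state the main result.

**Theorem 2.** *There are absolute constants $\sigma_0,c,C>0$ with the following property. Suppose that Assumption 1 holds and $\sigma\le\sigma_0$, and put*
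$$\gamma_-=\exp\big(-C\sigma^{-2/3}\log(1/\sigma)\big),\qquad \gamma_+=\exp\big(-c\,\sigma^{-2/3}\big).$$

*(a) Every flow policy $Q$ satisfies $\mathbb E\Gamma_n(Q)\ge\gamma_-n-1$ for all $n$, and*
$$\liminf_{n\to\infty}\Gamma_n(Q)/n\ge\gamma_-\quad\text{almost surely}.$$

*(b) For a suitable $K$ of order $\sigma^{-2/3}$,*
$$\limsup_{n\to\infty}\Gamma_n(Q_K)/n\le\gamma_+\quad\text{with probability at least }9/10 .$$
*If $b\le\lambda$, then also $\limsup_n\mathbb E\Gamma_n(Q_K)/n\le\gamma_+$.*

**Remark 2.** For $b=\infty$, the lake has no valid path with positive probability. Some exceptional event in (b) is then necessary, and the mean overhead is infinite. Adding a bounded terminal loss to (1) changes the objective by $O(1)$, so it does not affect the rates.

## 5 Comparison to Other Meta Policies

The lower bound in Theorem 2 fails without the Markov property.

**Proposition 1.** *Suppose that Assumption 1 holds, $b\le\lambda$, and $\sigma$ is sufficiently small. Some history-dependent policy $Q$ satisfies $\limsup_n\mathbb E\Gamma_n(Q)/n\le e^{-c/\sigma}$.*

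The table compares the three cases for fixed $p$ and finite $b$, as $\lambda\to\infty$.

| Meta policy | Mean overhead per step | Source |
|---|---|---|
| Uniform policy | $(1+o(1))\,\sigma^4/6$ | [10] |
| Best flow policy | $\exp(-\sigma^{-2/3+o(1)})$ | Theorem 2 |
| Best policy with memory | at most $\exp(-c/\sigma)$ | Proposition 1 |

These comparisons are asymptotic. The constants are not optimized, and we make no claim about small grids such as those in [1].

## 6 Conclusion

On a random Frozen Lake, the best meta flow has overhead $\exp(-\sigma^{-2/3+o(1)})$ per step. This is smaller than any power of the heterogeneity, yet larger than what memory allows. The funnel policy attains this order without using any information about the individual tasks. It remains open whether the logarithm in $\gamma_-$ can be removed, and whether gradient training discovers funnels.

## A Proof of Main Theorems

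### A.1 Some Useful Results

**Fact 1** ([16], together with [17]). There is $\delta\in(0,1/2)$ with the following property. Suppose that each edge of the oriented square lattice is open with probability at least $1-\delta$, independently of the family of edges sharing no endpoint with it. Then an infinite open path leaves the origin with probability at least $9/10$.

**Fact 2** ([14, Proposition 3.1], in the form of [15, Lemma 2.3 and (2.18)]). For every $K\ge3$ there is a policy under which, given any history up to layer $s$, each value of $X_{s+k}$ has probability at most $60K/k$, for $1\le k\le2^K$.

**Fact 3.** Let $Q$ be any law on trajectories over $D$ layers, and let $W=E_Q\prod_t\xi_{(t,X_t)}$. Then
$$\operatorname{Var}W=\sum_{k\ge1}\sigma^{2k}\sum_{t_1<\dots<t_k}Q^{\otimes2}(X_{t_i}=X'_{t_i}\text{ for all }i).\tag{3}$$
If $b\le\lambda$ and $\operatorname{Var}W\le1/8$, then $\mathbb E\log W\ge-\log2-\sqrt{2D}$.

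*Proof.* For (3), expand $\mathbb EW^2=E_{Q^{\otimes2}}\prod_t(1+\sigma^2\mathbf 1\{X_t=X'_t\})$. If $b\le\lambda$, changing one layer of $\omega$ changes $\log W$ by at most $1$. The Efron–Stein inequality gives $\operatorname{Var}\log W\le D$. Chebyshev's inequality for $W$ gives $\mathbb P(W\ge1/2)\ge1/2$, and Chebyshev's inequality for $\log W$ then gives the claim. ∎

### A.2 Useful Lemmas

**Lemma 3.** *There is $C_1$ such that, if $K$ is sufficiently large and $\sigma^2K^3\ge C_1\log^3K$, every flow policy satisfies $\mathbb E[W_L\log W_L]\ge K^3$ for $L=2^K$.*

The next lemma uses quantile coordinates. For a flow policy $\mu$, put $F_t(x)=\mu(X_t\le x)$. The *cells* $J_{t,x}=[F_t(x-1),F_t(x))$ partition $[0,1)$. For $u\in J_{t,x}$, write $x_t(u)=x$ and $r_t(u)=|J_{t,x}|$. Thus $\mathcal E(\mu)=\sum_t\int r_t$.

Since $F_t(x-1)\le F_{t+1}(x)\le F_t(x)$, we have
$$x_{t+1}(u)-x_t(u)\in\{0,1\},\qquad \mu(X_t=x,X_{t+1}=y)=|J_{t,x}\cap J_{t+1,y}|.\tag{4}$$
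Let $\Pi_t$ be the orthogonal projection of $L^2[0,1)$ that averages over the cells of layer $t$. It maps nondecreasing functions to nondecreasing functions. By (4) and the Markov property, $\Pi_t\cdots\Pi_s$ has kernel
$$k_{s,t}(u,u')=\frac{\mu\big(X_s=x_s(u')\mid X_t=x_t(u)\big)}{r_s(u')}.$$
Summing over cells gives
$$\chi_\mu(s,t)=\int_0^1r_t(u)\int_0^1k_{s,t}(u,u')^2\,du'\,du.\tag{5}$$

**Lemma 4.** *Let $\kappa=2^{-7}$. Let $J\subset[0,1)$ be an interval of length $8m$, and let $J^\circ$ be its central subinterval of length $2m$. Let $I$ be an interval of $T$ layers, and put $e_t=m^{-2}\int_Jr_t$. Suppose that $\Lambda\ge1$, that $N:=\Lambda^3/\kappa^2<T'<T$, and that*

1. *$\sum_{t\in I}e_t\le\Lambda$;*
2. *$\sum_{t\in U}e_t\le\kappa\log(T'/N)$ whenever $U\subset I$ is a union of at most $N$ intervals of at most $T'$ layers each.*

*Then $\int_Jk_{s,t}(u,u')\,du'\ge1/2$ for all $u\in J^\circ$ and all $s\le t$ in $I$.*

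### A.3 Proof of Theorem 1

For the upper bound, take $K=\lceil\log_2n\rceil$. The first period of $Q_K$ has at least $n$ layers, so Lemma 1 applies.

For the lower bound, take $K=\lfloor\log_2n\rfloor$, and let $\mu$ be the restriction of $Q$ to $2^K$ layers. Starting at the origin shows that $\operatorname{coll}_n(Q)\ge\mathcal E(\mu)$. We may therefore assume $\mathcal E(\mu)\le K^6$. Lemma 2 gives a layer $s$ with $\sum_{t>s}\chi_\mu(s,t)\ge cK^3/\log^2K$. This sum is an average, over states in layer $s$, of quantities bounded by $\operatorname{coll}_n(Q)$. ∎

### A.4 Proof of Theorem 2

**Part (a).** Take
$$K=\big\lceil C_1^{1/3}\sigma^{-2/3}\log(1/\sigma)\big\rceil,\qquad L=2^K,\qquad M=L^3 .$$
For small $\sigma$ we have $K\le1/\sigma$, so Lemma 3 applies. Define the transitions of $Q$ arbitrarily at unvisited states. Write $W^z_n$ for the analogue of $W_n$ started at $z$. All estimates below hold from every starting state.

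Define the *planted law* $\widetilde{\mathbb P}$ as follows. Draw $X\sim Q$. Then draw the holes independently, with probability $p'=p(1-a)/(1-ap)$ on the trajectory and $p$ elsewhere. On the first $n$ layers, the law of $\omega$ has density $W_n$ with respect to $\mathbb P$.

Lemma 3 says that $\widetilde{\mathbb E}\log W_L\ge K^3$. Since $\log W_L\le L$, it follows that
$$\widetilde{\mathbb P}(\log W_L\ge K^2)\ge1/L.\tag{6}$$
Let $\mathcal A$ be the event that $\log W_L^{(iL,x)}\ge K^2$ for some $0\le i<L^2$ and $0\le x\le iL$. Markov's inequality gives $\mathbb P(\mathcal A)\le L^5e^{-K^2}$.

Under $\widetilde{\mathbb P}$, condition on $X_0,\dots,X_{iL}$ and on the holes before layer $iL$. The next $L$ layers then have the planted law started at $(iL,X_{iL})$. Hence (6) gives $\widetilde{\mathbb P}(\mathcal A^c)\le(1-1/L)^{L^2}\le e^{-L}$. By Cauchy–Schwarz,
$$\mathbb E\sqrt{W_M}\le\mathbb P(\mathcal A)^{1/2}+\widetilde{\mathbb P}(\mathcal A^c)^{1/2}\le\frac1{2\sqrt{M+1}}$$
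for large $K$.

Let $W_M(y)$ be the contribution to $W_M$ from trajectories with $X_M=y$. There are at most $M+1$ values of $y$, so $\sum_y\mathbb E\sqrt{W_M(y)}\le1/2$. For $n\ge M$ we have $W_n=\sum_yW_M(y)W^{(M,y)}_{n-M}$, and the two factors in each term are independent. Subadditivity of the square root and induction give
$$\mathbb E\sqrt{W_n}\le2^{-\lfloor n/M\rfloor}.$$
Jensen's inequality yields $\mathbb E\Gamma_n\ge2\log2\,\lfloor n/M\rfloor\ge n/M-1$. Markov's inequality yields $\mathbb P(\Gamma_n\le n/M)\le2(\sqrt e/2)^{n/M}$, which is summable in $n$. The Borel–Cantelli lemma completes the proof, since $1/M=2^{-3K}\ge\gamma_-$ for a suitable $C$.

**Part (b).** Let $\mathcal C=28(K+1)B^2$. Choose $K=\lfloor c_1\sigma^{-2/3}\rfloor$, with $c_1$ so small that $32\sigma^2\mathcal C\le\delta$.

Consider one period started at a hub. By Lemma 1 and the Markov property at successive collisions, the inner sum in (3) is at most $\mathcal C^k$. For a link $e$, let $W_e$ be the mean of $\prod\xi$ over that period, conditional on using $e$. The conditioning multiplies probabilities for a pair of trajectories by at most $4$. Therefore
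$$\operatorname{Var}W_e\le4\sum_{k\ge1}(\sigma^2\mathcal C)^k\le8\sigma^2\mathcal C\le\delta/4 .$$

Call $e$ open if $W_e\ge1/2$. This has probability at least $1-\delta$. Links with no common endpoint use disjoint sets of states. By Fact 1, there is an infinite open path from the origin with probability at least $9/10$.

Along any path of links $e_1,e_2,\dots$ from the origin, with $k=\lceil n/D\rceil$,
$$W_n\ge2^{-D}W_{kD}\ge2^{-D}\prod_{i\le k}\frac{W_{e_i}}2.\tag{7}$$
An open path thus gives $\limsup_n\Gamma_n/n\le(\log4)/D$. If $b\le\lambda$, apply (7) to a fixed path and use Fact 3. This gives $\limsup_n\mathbb E\Gamma_n/n\le(\log4+\sqrt{2D})/D$. Since $D\ge2^{K+1}$, both bounds are at most $\gamma_+$ for a suitable $c$ and small $\sigma$. ∎

### A.5 Proof of Proposition 1

Take $K=\lfloor1/(30\sigma)\rfloor$ and $D=2^K$. Let $Q$ concatenate independent blocks, each consisting of the first $D$ moves of the policy in Fact 2.

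Condition on $X'$ and apply Fact 2 successively to $X$. For $W_D$, the inner sum in (3) is then at most $(1+60K^2)^k$. For small $\sigma$ we have $\sigma^2(1+60K^2)\le1/9$, so $\operatorname{Var}W_D\le1/8$.

The ratio $W_{(i+1)D}/W_{iD}$ is a convex combination of translates of $W_D$, with weights determined by the earlier layers. Concavity of the logarithm gives $\mathbb E\log W_{iD}\ge i\,\mathbb E\log W_D$. Fact 3 and the first inequality in (7) now give
$$\limsup_n\mathbb E\Gamma_n/n\le(\log2+\sqrt{2D})/D\le e^{-c/\sigma}.\qquad∎$$

### A.6 Proof of Important Lemmas

#### A.6.1 Proof of Lemma 1

Start $\mathrm{Mix}(k)$ from the uniform law on its window. By induction, all states of positive probability in layer $t$ have the same probability $\rho_t$. Call $(\rho_t)$ the *profile*. Its maximum is $1$, and the profile of $\mathrm{Mix}(1)$ is the single term $1$.

For $k\ge2$, the stages partition the layers. The profile during $\mathrm{Stage}(w)$ is $g(w)/w$ times the profile of $\mathrm{Mix}(g(w))$, so its maximum is $g(w)/w$. Put $S=4(K+1)\le B/2$. We prove three claims by induction on $k$. Each is trivial for $k=1$.

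*(i) The profile has sum at most $S$.* By induction, $\mathrm{Stage}(w)$ contributes at most $(1+Sd(w))/w$. Moreover,
$$\sum_{w\le L}\frac1w\le K+1,\qquad\sum_{w\le L}\frac{d(w)}w\le\frac{K+1}B+\frac{(K+1)^2}{B^2}\le\frac14 .$$
Each width occurs at most twice, so the total is at most $2(K+1)+S/2=S$.

*(ii) Every initial or final interval $I$ satisfies $\sum_I\rho\le BS\max_I\rho$.* If $I$ lies within one stage, use induction. Otherwise it contains a complete $\mathrm{Stage}(k)$. Then $\max_I\rho\ge1/B$, and (i) applies.

*(iii) Every interval $I$ satisfies $\sum_I\rho\le7B^2\max_I\rho$.* If $I$ lies within one stage, use induction. Otherwise it consists of a final part of one stage, some complete stages, and an initial part of another. By (ii), the two end pieces contribute at most $2BS\max_I\rho\le B^2\max_I\rho$.

Suppose there are complete stages. If one of their widths is a power of two, then $\max_I\rho\ge1/B$ and (i) suffices. Otherwise their widths are distinct consecutive integers in some interval $(2^j,2^{j+1})$. Let $v$ be the largest value of $v(w)$ among them. They lie strictly between consecutive multiples of $2^{v+1}$. Hence there are fewer than $2^{v+1}$ of them, and at most $2^{v-i}$ have $v(w)=i$. Their contribution is at most
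$$2^{-j}\big(2^{v+1}+S(v+1)2^v/B^2\big)\le3\cdot2^{v-j}.$$
Since $\max_I\rho\ge2^{v-j-1}/B^2$, this is at most $6B^2\max_I\rho$. This proves (iii).

Now place unit mass on every hub. Each state of positive mass in layer $t$ carries a common mass $\rho_t\in[2^{-K},1]$. The profile of a period consists of two intervals of the profile of $\mathrm{Mix}(L)$. Thus $\sum_I\rho\le14B^2\max_I\rho$ for every interval $I$ within a period.

If $z$ has positive mass in layer $r$ and $y$ lies in layer $t\ge r$, then $\rho_rQ_K(y\mid z)\le\rho_t$. Fix a starting state in layer $s$, and put $\rho_t^*=\max_{s\le r\le t}\rho_r$. Conditioning on the state in a layer attaining this maximum shows that every $y$ in layer $t$ has probability at most $\rho_t/\rho_t^*$. The collision probability in layer $t$ obeys the same bound.

For each $j=0,\dots,K$, the layers of the period with $2^{-j-1}<\rho^*_t\le2^{-j}$ form an interval. They contribute at most $28B^2$ to $\sum_t\rho_t/\rho_t^*$. Summing over $j$ proves the lemma. ∎

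#### A.6.2 Proof of Lemma 2

We find many scales on which $r_t(u)$ is evenly distributed, and apply Lemma 4 there. The selection of scales is an entropy pigeonhole argument, in the spirit of [18].

*Step 1: choosing scales.* Put
$$\Delta=2\lceil7\log_2K\rceil,\qquad\varepsilon=\frac{600\Delta\log K}K,\qquad A=\frac{\kappa K}{512\,\varepsilon}.$$
Then $A$ has order $K^2/\log^2K$. For large $K$ we have $1\le A\le K^2$ and $\varepsilon\le1/320$.

Write $\langle\cdot\rangle$ for the average over $(u,t)\in[0,1)\times\{0,\dots,L-1\}$. For $0\le j\le K/2$, partition this set into dyadic *$j$-rectangles*, each with $2^j$ layers and width $2^{j+\Delta/2-K}$. These partitions are nested. Let $Y_j(u,t)$ be the average of $r$ over the $j$-rectangle containing $(u,t)$.

Each layer has at most $L$ nonempty cells, so $\langle1/r\rangle\le L$. By the hypothesis and Jensen's inequality,
$$\langle Y_j\rangle\le K^6/L,\qquad\langle1/Y_j\rangle\le L.\tag{8}$$
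Again by Jensen's inequality, $\langle\log Y_j\rangle$ is nondecreasing in $j$ and stays in an interval of length $6\log K$.

For $K/4\le j\le K/2$, set $Z_j=Y_{j-\Delta}/Y_j$. Let $\psi(z)=z-1-\log z\ge0$. Since $\langle Z_j\rangle=1$,
$$\sum_j\langle\psi(Z_j)\rangle=\sum_j\big(\langle\log Y_j\rangle-\langle\log Y_{j-\Delta}\rangle\big)\le6\Delta\log K.$$
There are at least $K/5$ indices in this range. Hence at least $K/10$ of them satisfy $\langle\psi(Z_j)\rangle\le\varepsilon/10$. Fix such a $j$, and put $T=2^j$ and $T'=2^{j-\Delta}$.

*Step 2: choosing tubes.* By (8), the $j$-rectangles with $1/(10L)\le Y_j\le10K^6/L$ fill at least $8/10$ of the total area. In each of them choose $m$, an integer power of two, such that
$$A\le TY_j/m<2A.$$
For large $K$,
$$2^{-\Delta/2}T/L\le m,\qquad 8m\le2^{\Delta/2}T/L .$$
The rectangle therefore splits into *tubes* $J\times I$ with $|J|=8m$ and $|I|=T$. Each eighth of $J$, multiplied by each quarter of $I$, is a union of $(j-\Delta)$-rectangles.

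Call a tube *good* if the average of $\psi(Z_j)$ over it is at most $\varepsilon$. By Markov's inequality, good tubes have total area at least $7L/10$.

*Step 3: applying Lemma 4.* Let $\Omega$ be a union of $(j-\Delta)$-rectangles filling a fraction $\alpha$ of a good tube. Using $z\le2+2\psi(z)$, we get
$$m^{-2}\int_\Omega r=\frac{8TY_j}m\operatorname*{avg}_{J\times I}(Z_j\mathbf 1_\Omega)\le32A(\alpha+\varepsilon).\tag{9}$$
Condition 1 of Lemma 4 thus holds with $\Lambda=64A$. The corresponding $N$ is $O(K^6)$, so $N<T'$.

A set $U$ as in condition 2 is covered by at most $2N$ dyadic intervals of $T'$ layers. These fill a fraction at most $2N2^{-\Delta}\le\varepsilon$ of $I$. By (9),
$$\sum_{t\in U}e_t\le64A\varepsilon=\kappa K/8\le\kappa\log(T'/N).$$
The last inequality holds for large $K$, because $j\ge K/4$ and $(\log2)/4>1/8$. Lemma 4 and Cauchy–Schwarz now give
$$\int k_{s,t}(u,u')^2\,du'\ge\frac1{32m}\qquad(u\in J^\circ,\ s\le t\text{ in }I).\tag{10}$$

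*Step 4: counting collisions.* Let $\Omega$ be $J^\circ$ times the last quarter of $I$. It fills $1/16$ of the tube. Since $\psi>1/10$ on $(0,1/2)$, we have $Z_j<1/2$ on at most a fraction $10\varepsilon\le1/32$ of the tube. The equality in (9) gives $\int_\Omega r\ge Am^2/8$.

Sum (5) over $s$ in the first quarter of $I$ and $t$ in the last quarter, keeping only $u\in J^\circ$. By (10), the tube contributes at least
$$\frac T4\cdot\frac{Am^2}8\cdot\frac1{32m}=2^{-13}A\cdot8mT .$$
Distinct tubes use disjoint sets of points $(u,t)$. Hence
$$\sum_{T/2<t-s<T}\chi_\mu(s,t)\ge cAL.$$
These ranges of $t-s$ are disjoint for distinct $j$, and $T\le\sqrt L$. Summing over the at least $K/10$ chosen scales proves the lemma. ∎

#### A.6.3 Proof of Lemma 3

We reveal the task gradually and differentiate entropy, as in the area theorem for erasure channels [19]. The posterior remains a flow policy throughout, so Lemma 2 applies to it.

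Work under the planted law of A.4, on the states $(t,x)$ with $0\le x\le t<L$. Reveal each $\omega_z$ independently with probability $\theta$. Let $O_\theta$ be the resulting observation, including the set of revealed states. Let $\mu$ be the posterior law of $X$. It is $Q$ reweighted by the factors $\xi_z$ at revealed states, hence a flow policy. Write $O^z_\theta$ and $\mu^z$ for the observation and the posterior with $z$ withheld. Define
$$\bar{\mathcal E}(\theta)=\widetilde{\mathbb E}\,\mathcal E(\mu),\qquad H(\theta)=\sum_{s<L}H(X_s\mid O_\theta).$$
By Jensen's inequality, $\bar{\mathcal E}$ is nondecreasing. Let $\Phi(\theta)$ be the KL divergence of the planted law of $O_\theta$ from its law under $\mathbb P$. Then $\Phi(0)=0$ and $\Phi(1)=\mathbb E[W_L\log W_L]$.

Put $\phi(q)=\mathrm{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(p))$. Differentiating the law of the revealed set and using the chain rule gives
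$$-H'(\theta)=\sum_{s,z}I(X_s;\omega_z\mid O^z_\theta),\qquad\Phi'(\theta)=\sum_z\widetilde{\mathbb E}\,\phi\big(p-(p-p')\mu^z(z)\big).$$
Here $p-(p-p')\mu^z(z)$ is the probability of a hole at $z$ given $O^z_\theta$. If $X_s$ is also given, $\mu^z(z)$ is replaced by $\mu^z(z\mid X_s)$. The mutual information is the resulting increase in $\widetilde{\mathbb E}\phi$.

We have $\phi(p)=\phi'(p)=0$, and $\phi''\ge1/(p(1-p))$ on $(0,p]$. Also $(p-p')^2=\sigma^2p(1-p)$. Therefore
$$I(X_s;\omega_z\mid O_\theta^z)\ge\frac{\sigma^2}2\,\widetilde{\mathbb E}\big[\mu^z(z\mid X_s)^2-\mu^z(z)^2\big],\qquad\Phi'\ge\frac{\sigma^2}2\sum_z\widetilde{\mathbb E}\,\mu^z(z)^2 .$$

Revealing $z$ multiplies the odds of visiting $z$ by $\xi_z\le2$. Hence $\mu(z)\le2\mu^z(z)$ and $\mu(z\mid X_s)\le2\mu^z(z\mid X_s)$ almost surely. Jensen's inequality gives $\widetilde{\mathbb E}\mu^z(z)^2\le\widetilde{\mathbb E}\mu(z)^2$. Since $X$ has law $\mu$ given $O_\theta$, the sum of $\widetilde{\mathbb E}\mu(z\mid X_s)^2$ over layer $t$ equals $\widetilde{\mathbb E}\chi_\mu(s,t)$.

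Mutual informations are nonnegative, so we may keep only those with $0<t-s<\sqrt L$. We obtain
$$-H'(\theta)\ge\frac{\sigma^2}2\Big(\frac14\widetilde{\mathbb E}\!\!\sum_{0<t-s<\sqrt L}\!\!\chi_\mu(s,t)-\sqrt L\,\bar{\mathcal E}(\theta)\Big),\qquad\Phi'(\theta)\ge\frac{\sigma^2}8\bar{\mathcal E}(\theta).\tag{11}$$

Suppose that $\bar{\mathcal E}(1/2)\le K^6/2$. For every $\theta\le1/2$, the posterior then satisfies $\mathcal E(\mu)\le K^6$ with probability at least $1/2$. Lemma 2 and (11) give, for large $K$,
$$H(0)-H(1/2)\ge c\sigma^2LK^3/\log^2K\ge cC_1L\log K .$$
On the other hand, $H(0)\le L\log L$. The entropy of a distribution $q$ is at least $-\log\sum_xq(x)^2$, so Jensen's inequality gives
$$H(1/2)\ge-L\log\big(\bar{\mathcal E}(1/2)/L\big)\ge L\log L-6L\log K .$$
These bounds are incompatible once $cC_1>6$.

Thus $\bar{\mathcal E}(\theta)\ge K^6/2$ for $\theta\ge1/2$. Integrating the second inequality in (11) gives $\Phi(1)\ge\sigma^2K^6/32\ge K^3$. ∎

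#### A.6.4 Proof of Lemma 4

*Step 1: isolating the bottlenecks.* Put $h_0=\Lambda/T'$ and $h_1=(\kappa/\Lambda)^2$, so that $h_1/h_0=T'/N>1$. Call a layer of $I$ *heavy* if $e_t>h_1$. There are at most $\Lambda/h_1=N$ heavy layers.

For $h\in[h_0,h_1]$, let $U(h)$ be the union of those maximal intervals of $\{t\in I:e_t>h\}$ that contain a heavy layer. Each such interval has at most $\Lambda/h\le T'$ layers. The sets $U(h)$ decrease in $h$, and $t\in U(h)$ implies $h<e_t$. By condition 2,
$$\int_{h_0}^{h_1}|U(h)|\,dh\le\sum_{t\in U(h_0)}e_t\le\kappa\log\frac{h_1}{h_0}.$$
We can therefore fix $h\in[h_0,h_1]$ with $h|U(h)|\le\kappa$. Write $U=U(h)$.

Translate coordinates so that $J=[0,8m)$ and $J^\circ=[3m,5m)$. Let $R$ be either $[m,2m)$ or $[6m,7m)$. Let $f$ be $0$ to the left of $R$, $1$ to the right of $R$, and linear on $R$. We show that $\Pi_t\cdots\Pi_s$ changes $f$ very little. We use throughout that
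$$\sum_x|J_{t,x}\cap J|^2\le m^2e_t.\tag{12}$$

*Step 2: layers outside $U$.* Such a layer has $e_t\le h_1<1$. By (12), every cell meeting $R$ lies inside $J$ and has length at most $m\sqrt{h_1}$. Since $f$ is constant on the other cells and has slope at most $1/m$,
$$\|\Pi_tf-f\|_2^2\le m^{-2}\sum_{x:\,J_{t,x}\cap R\ne\emptyset}|J_{t,x}|^3\le m\sqrt{h_1}\,e_t .$$
The sum over all such layers is at most $m\sqrt{h_1}\Lambda=\kappa m$.

*Step 3: layers inside $U$.* Consider a maximal interval of $U$, with $\ell$ layers. Since $\ell<T$, it has an adjacent layer $t_*\in I$ with $e_{t_*}\le h$. Let $[t_1,t_2]$ be any subinterval of it, and put $P=\Pi_{t_2}\cdots\Pi_{t_1}$.

If $k_{t_1,t_2}(u,u')>0$, some trajectory joins $(t_1,x_{t_1}(u'))$ to $(t_2,x_{t_2}(u))$. By (4), $|x_t(u)-x_t(u')|\le t_2-t_1$ at both $t=t_1$ and $t=t_2$. This distance changes by at most one per layer. Hence $u'$ belongs to the interval
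$$V(u)=\{u':|x_{t_*}(u')-x_{t_*}(u)|\le\ell\}.$$
It follows that $|Pf(u)-f(u)|\le|V(u)\cap R|/m$.

By (12) and Cauchy–Schwarz, $|V(u)\cap J|^2\le(2\ell+1)hm^2\le3\kappa m^2<m^2$. So $V(u)\subset J$ for $u\in R$. The relation $u'\in V(u)$ is symmetric, and therefore
$$\|Pf-f\|_1\le\frac1m\int_R|V(u)|\,du\le\frac1m\sum_{|x-x'|\le\ell}|J_{t_*,x}\cap J|\,|J_{t_*,x'}\cap J|\le3\ell hm .$$
Summed over the maximal intervals of $U$, these bounds total at most $3\kappa m$.

*Step 4: accumulating the errors.* For any function $\varphi$ with values in $[0,1]$,
$$\|\Pi_t\varphi-f\|_2^2\le\|\varphi-f\|_2^2+\|\Pi_tf-f\|_2^2,$$
$$\|P\varphi-f\|_2^2\le\|\varphi-f\|_2^2+2\|Pf-f\|_1 .$$
The first inequality follows from Pythagoras' theorem, as in Sen's bound for products of projections [20]. The second holds because $P$ is a contraction and $y\mapsto y^2$ is $2$-Lipschitz on $[-1,1]$.

Split $[s,t]$ into single layers outside $U$ and its intersections with the maximal intervals of $U$. Steps 2 and 3 give
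$$\|\Pi_t\cdots\Pi_sf-f\|_2^2\le7\kappa m<m/16.\tag{13}$$

Let $f_-$ and $f_+$ be the left and right choices of $f$. Their images under $\Pi_t\cdots\Pi_s$ are nondecreasing. Since $f_-=1$ on $[2m,3m)$, (13) forces its image to be at least $3/4$ on $J^\circ$. Since $f_+=0$ on $[5m,6m)$, its image is at most $1/4$ on $J^\circ$. The lemma follows from $f_--f_+\le\mathbf 1_J$. ∎
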